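# Optimal Precision of Noise-Free Abstractions of Stochastic Interconnected Systems with Averaged Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a large stochastic network under feedback can be replaced by a deterministic transition system. The network has $N$ subsystems with bounded states and independent noises. It contracts in the mean, and its output is an average of Lipschitz functions of the local states. The abstraction must be sound, so that each of its runs can be tracked, and complete, so that it reproduces the output of every feedback controller. In the $q$-th moment and over an infinite horizon, the optimal worst-case precision has order $(\ln N/N)^{1/(q+2)}$. A finite abstraction attains it on every interconnection graph. For guarantees on whole sample paths over $3\le K\le N/2$ steps, the optimal order is $\sqrt{(K/N)\ln(N/K)}$, and for longer horizons it is constant. Step-by-step probabilistic bisimulation of small fixed precision lasts, in the worst case, only $\log^*N+O(1)$ steps. The lower bounds hold on expander graphs and use subsystems whose size grows with $N$. The exponent $1/(q+2)$ and the pathwise failure at a linear horizon also occur, for infinitely many $N$, with a fixed finite library of subsystems.

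**Keywords:** Stochastic systems, Symbolic control, Interconnected systems, Concentration of measure, Expander codes

## 1 Introduction

Symbolic control replaces a system by a simpler model, solves the synthesis problem there, and refines the solution [2]. For stochastic systems a deterministic model is especially convenient, because synthesis reduces to a search for a path. Such models have been built from the noise-free dynamics [3] and from finite input sequences [4].

Saharsh, Belamfedel Alaoui, Swikir, Jagtap and Saoud [1] pursue this approach for networks. They relate a stochastic interconnected system to a composition of noise-free symbolic models, with an error measured in the $q$-th moment. They ask for a relation in both directions, so that the abstraction loses no controller. Their error contains a noise term that does not decrease with the number of subsystems. They also note that their guarantee concerns moments and does not give probabilistic safety.

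For the state of one subsystem, a noise term cannot be avoided in general. Large networks, however, are often specified through averages, such as power consumption or discomfort per room. One expects the noise to disappear from these. Under a fixed input sequence, the averaged output of a contracting network fluctuates by $O(N^{-1/2})$, uniformly in time [11].

Feedback changes the question. A controller sees the noise and can exploit it, so the network may produce outputs that no controller could have promised in advance. We measure this effect up to constant factors, for networks with bounded states, independent noises, averaged outputs and contraction in the mean.

- We construct a finite deterministic abstraction that is sound and complete with $q$-th moment precision $O((\ln N/N)^{1/(q+2)})$ for all time. It needs no condition on the graph, the subsystem dimensions or the input set (Theorem 1).
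- We prove that no deterministic abstraction of any size does better in the worst case. We also find the optimal order at every horizon $K\ge3$, for moment and for pathwise guarantees (Theorem 3 and Corollary 1).
- We show that the exponent $1/(q+2)$ is optimal even for a fixed library of finite-state subsystems on graphs of bounded degree. For such networks, pathwise soundness and completeness can be incompatible after $2N+4$ steps (Theorem 4).
- We show that step-by-step probabilistic bisimulation with a deterministic system is always possible for $\log^*N-O(1)$ steps, and can be impossible for $\log^*N+4$ steps (Theorems 2 and 5).

In summary, these results differ from earlier work as follows. Compared with [1, 3, 4], we observe only an average, but we cover all feedback controllers with an error that vanishes as $N$ grows. The counting abstractions of [6] need dynamically independent, nearly identical subsystems. Mean-field and weakly coupled models [7, 8] and limits of decentralized problems on sparse graphs [9] approximate optimal values, at rate $N^{-1/2}$ in [8]. We approximate the whole set of closed-loop behaviors. The limits in [10] trade accuracy against the size of an abstraction, whereas ours hold at every size.

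Several tools are borrowed. Lemma 1 is a closed-loop form of the blowing-up lemma [12, 13]. Output windows serve as states in [14], randomly shifted restarts go back to [15], and finite-depth types to [19]. Counting transcripts and overfitting by majority vote are familiar from adaptive data analysis [16]. Theorem 4 uses expander codes [17] on Cayley graphs [18].

## 2 Preliminaries and Problem statement

**Notations:** We write $I=\{1,\dots,N\}$, and $\|\cdot\|$ for the infinity norm. For a random vector $v$ and $1\le q<\infty$, we put $\|v\|_q=(\mathbb E\|v\|^q)^{1/q}$. The tower function is given by $\mathrm{tw}(0)=1$ and $\mathrm{tw}(j+1)=2^{\mathrm{tw}(j)}$, and $\log^*x$ is the least $j$ with $\mathrm{tw}(j)\ge x$.

We use McDiarmid's inequality [20]. If a function $g$ of $N$ independent variables changes by at most $1/N$ when one variable changes, then each of the events $\{g\ge\mathbb Eg+t\}$ and $\{g\le\mathbb Eg-t\}$, $t\ge0$, has probability at most $e^{-2Nt^2}$.

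### 2.1 Stochastic interconnected systems

**Definition 1.** A *network* $\Sigma$ is a system
$$x_i(k+1)=f_i\big(x(k),u(k),w_i(k)\big),\qquad y(k)=H(x(k))=\frac1N\sum_{i\in I}h_i(x_i(k)),$$
with a given initial state $x(0)=x^0$, where:

- $x_i$ lies in a Polish space $X_i$ with metric $d_i\le1$;
- $u$ lies in a Polish space $U$, and $f_i$ is Borel;
- the noises $w_i(k)$ are independent, with laws that depend only on $i$;
- $h_i:X_i\to[0,1]^m$ is $1$-Lipschitz.

We equip $X=\prod_iX_i$ with the metric $d(x,z)=\frac1N\sum_id_i(x_i,z_i)$, for which $H$ is $1$-Lipschitz. A *controller* is any measurable, possibly randomized, rule that chooses $u(k)$ from the history up to $x(k)$.

**Assumption 1.** There is a *gain* $\rho\in(0,1)$ such that, for all $x,z,u$,
$$\mathbb E\,d\big(f(x,u,w),f(z,u,w)\big)\le\rho\,d(x,z).$$

All networks below satisfy this assumption. It can be checked one subsystem at a time. It holds if
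$$\mathbb E\,d_i\big(f_i(x,u,w_i),f_i(z,u,w_i)\big)\le\sum_j\kappa_{ij}d_j(x_j,z_j),\qquad \max_j\sum_i\kappa_{ij}\le\rho. \tag{1}$$

### 2.2 Sound and complete noise-free abstractions

**Definition 2.** A *noise-free abstraction* is a deterministic transition system $\hat S=(\hat X,\hat X^0,\mathrm{Post},\hat H)$ of any cardinality, with $\hat H:\hat X\to\mathbb R^m$. The inputs at a state $s$ are identified with its successors $s'\in\mathrm{Post}(s)$. A *run* of length $K\le\infty$ is a sequence with $s_0\in\hat X^0$ and $s_{k+1}\in\mathrm{Post}(s_k)$ for $k<K$. Its output is $\hat y(k)=\hat H(s_k)$.

We call $y$ and $\hat y$ *$\varepsilon$-close in the $q$-th moment* if $\|y(k)-\hat y(k)\|_q\le\varepsilon$ for all $k\le K$. This is the type of error used in [1]. We call them *$\varepsilon$-close pathwise* if
$$\mathbb P\big(\|y(k)-\hat y(k)\|\le\varepsilon\text{ for all }k\le K\big)\ge 19/20 .$$

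**Definition 3.** Fix a horizon $K$ and one of these notions of closeness. The abstraction $\hat S$ has *precision* $\varepsilon$ if both of the following hold.

- *Soundness:* for every run of length $K$, some controller makes $y$ $\varepsilon$-close to its output.
- *Completeness:* for every controller, there is a random run of length $K$, on an extension of the same probability space, whose output is $\varepsilon$-close to $y$.

The infimum of $\varepsilon$ over all noise-free abstractions is denoted by $\vartheta_q(\Sigma,K)$ or $\vartheta_{\rm path}(\Sigma,K)$.

### 2.3 Approximate stochastic bisimulation over a finite horizon

Definition 3 compares entire trajectories, and the random run may depend on future noise. Bisimulation requires each move to be matched before the noise is drawn.

**Definition 4.** Let $\mathcal R_0,\dots,\mathcal R_K\subseteq X\times\hat X$ have Borel sections in $X$, with $\|H(x)-\hat H(s)\|\le\varepsilon$ for all related pairs. For $k<K$ and $(x,s)\in\mathcal R_k$, consider the condition
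$$\mathbb P\big((f(x,u,w),s')\in\mathcal R_{k+1}\big)\ge1-\varrho. \tag{2}$$
The family is *forward* if, at all such pairs, every $u$ admits an $s'\in\mathrm{Post}(s)$ satisfying (2). It is *backward* if every $s'\in\mathrm{Post}(s)$ admits such a $u$.

We say that $\Sigma$ and $\hat S$ are *$(\varepsilon,\varrho)$-bisimilar over $K$ steps* if, for some $s^0\in\hat X^0$, a forward family and a backward family both contain $(x^0,s^0)$ at time $0$.

This is the finite-horizon form of [1, Definitions 6 and 7], which build on [5], for a deterministic abstraction and with no bound on the input mismatch.

### 2.4 Problem formulation

**Problem.** Over all networks with $N$ subsystems and gain $\rho$, find the largest values of $\vartheta_q(\Sigma,K)$ and $\vartheta_{\rm path}(\Sigma,K)$. Find also the longest horizon over which a bisimilar noise-free abstraction always exists.

**Example 1.** Setting the noise to zero does not solve the problem. Let $x_i(k+1)=\frac12+w_i(k)$ with $w_i$ uniform on $\{\pm\frac12\}$, and let $h_i(x_i)=|x_i-\frac12|$. For every $N$, the output after time $0$ is $\frac12$ with noise and $0$ without it.

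## 3 On the distance between the noisy network and its noise-free abstractions

Fix $\eta\in(0,1]$ and put
$$p=e^{-2N\eta^2},\qquad r=\frac{2\eta}{1-\rho}.$$
Let $[\,\cdot\,]$ round $[0,1]^m$, with error at most $\eta$, to a grid of $G\le(2/\eta)^m$ of its points. For a closed set $S\subseteq X$, define
$$\mathrm{Pre}(S)=\{z\in X:\ \mathbb P(f(z,u,w)\in S)>p\text{ for some }u\}.$$
We call such a $u$ a *witness* for $z$. The next lemma turns an exponentially small chance of hitting $S$ into near certainty of landing close to it.

**Lemma 1.** *Let $u$ be a witness for $z\in\mathrm{Pre}(S)$. For every $x$, with probability at least $1-p$,*
$$d\big(f(x,u,w),S\big)<\rho\,d(x,z)+2\eta .$$

*Proof.* The function $g_x(w)=d(f(x,u,w),S)$ changes by at most $1/N$ when one $w_i$ changes. Since $g_z=0$ with probability greater than $p$, McDiarmid's inequality gives $\mathbb Eg_z<\eta$. Assumption 1 then gives $\mathbb Eg_x<\rho d(x,z)+\eta$. Apply McDiarmid's inequality again, to $g_x$. $\square$

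Since $\rho r+2\eta=r$, the errors do not accumulate when the lemma is applied repeatedly.

### 3.1 The window abstraction

Fix an integer $T\ge1$. A *window* is a word $\pi=\pi_0\cdots\pi_T$ of grid points. Define sets backwards from $j=T$ by
$$S_T^\circ(\pi)=\{z:[H(z)]=\pi_T\},\qquad S_j^\circ(\pi)=\{z:[H(z)]=\pi_j\}\cap\mathrm{Pre}(S_{j+1}(\pi)),$$
where $S_j(\pi)$ is the closure of $S_j^\circ(\pi)$.

The states of the *window abstraction* are the windows with $S_0(\pi)\ne\emptyset$. A state is initial if $x^0\in S_0(\pi)$. Its output is $\pi_0$, and its successors are the states that begin with $\pi_1\cdots\pi_T$.

**Theorem 1.** *Suppose that*
$$mT\ln(4/\eta)\le N\eta^2, \tag{3}$$
*and put $\beta=e^{-N\eta^2}$. The window abstraction has at most $(2/\eta)^{m(T+1)}$ states and the following properties.*

*(i) For every run of length $K\le T$, some controller achieves $\max_{k\le K}\|y(k)-\hat y(k)\|\le3\eta/(1-\rho)$ with probability at least $1-\beta$.*

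*(ii) For every finite or infinite run, some controller achieves, at all times of the run and for all $q$,*
$$\|y(k)-\hat y(k)\|_q\le\frac{3\eta}{1-\rho}+\big(T(1-\rho)\big)^{-1/q}+\beta^{1/q}.$$

*(iii) For every controller there is a random infinite run such that, for all $k$, $q$ and $K$,*
$$\|y(k)-\hat y(k)\|_q\le\eta+\Big(\frac\beta{1-\rho}\Big)^{1/q},\qquad \mathbb P\Big(\max_{k\le K}\|y(k)-\hat y(k)\|\le\eta\Big)\ge1-K\beta .$$

*Proof.* There are $G^{T+1}$ windows. Let $\mathcal S$ be the family of all sets $S_j(\pi)$ with $1\le j\le T$. These sets do not depend on $\pi_0$, so
$$|\mathcal S|\le TG^T\le(4/\eta)^{mT}\le1/\beta .$$
Since $p=\beta^2$, both $|\mathcal S|p$ and $Tp$ are at most $\beta$.

*Following a window.* Fix a dense sequence in each nonempty $S_j^\circ(\pi)$ with $j<T$, and a witness for each of its points. Let $r_0\ge r$ and $r_{j+1}=\rho r_j+2\eta$. At step $j$, apply the witness of the first point at distance less than $r_j$ from the current state. If there is none, apply a fixed input. This rule is Borel.

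Suppose that the starting state is at distance less than $r_0$ from $S_0(\pi)$. By Lemma 1, with probability at least $1-Tp\ge1-\beta$, the state at every step $j\le T$ is at distance less than $r_j$ from $S_j(\pi)$. The output at step $j$ is then within $r_j+\eta$ of $\pi_j$.

*(i)* The outputs of the run are the first $K+1$ letters of its initial window. Follow that window with $r_0=r$. Then $r_j+\eta=r+\eta\le3\eta/(1-\rho)$.

*(ii)* Draw $\tau$ uniformly from $\{1,\dots,T\}$. Start as in (i). At each of the times $\tau,\tau+T,\tau+2T,\dots$, restart by following the current window of the run with $r_0=r+1$. This is allowed because its set $S_0$ is nonempty and $d\le1$. After a restart, $r_j=r+\rho^j$.

Fix $k$, and let $t\le k$ be the time of the latest restart, with $t=0$ if there has been none. The error is always at most $1$. Outside an event of probability at most $\beta$, it is at most
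$$r+\eta+\mathbf 1_{\{t>0\}}\rho^{k-t}.$$
Each positive value of $t$ has probability at most $1/T$. Hence the $q$-th moment of the last term is at most $1/(T(1-\rho))$. Minkowski's inequality gives (ii).

*(iii)* Call $w$ *atypical* for $(z,u)$ if $f(z,u,w)$ lies in some $S\in\mathcal S$ that is reached from $(z,u)$ with probability at most $p$. This is a Borel condition of probability at most $|\mathcal S|p\le\beta<1$.

Alongside the controlled network, define
$$z(0)=x^0,\qquad z(k+1)=f\big(z(k),u(k),\tilde w(k)\big).$$
Here $\tilde w(k)=w(k)$ if this value is typical for $(z(k),u(k))$. Otherwise $\tilde w(k)$ is resampled independently until it is typical. By Assumption 1,
$$\mathbb E\,d(x(k+1),z(k+1))\le\rho\,\mathbb E\,d(x(k),z(k))+\beta .$$
Thus $\mathbb E\,d(x(k),z(k))\le\beta/(1-\rho)$ for all $k$. Moreover, $z=x$ up to time $K$ with probability at least $1-K\beta$.

Let $\pi^t$ be the window with letters $\pi^t_j=[H(z(t+j))]$. We have $z(t+T)\in S_T(\pi^t)$. If $z(t+j+1)\in S_{j+1}(\pi^t)$, then typicality gives $z(t+j)\in\mathrm{Pre}(S_{j+1}(\pi^t))$, and hence $z(t+j)\in S_j(\pi^t)$. By induction, $z(t)\in S_0(\pi^t)$ for every $t$.

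Therefore $\pi^0,\pi^1,\dots$ is a run, with output $\hat y(k)=[H(z(k))]$. Both bounds follow from $\|y(k)-\hat y(k)\|\le\eta+d(x(k),z(k))$ and $d\le1$. $\square$

**Remark 1.** For a prescribed moment precision, $\eta$ and $T$ can be fixed independently of $N$, and (3) holds for all large $N$. The number of states then depends neither on $N$ nor on the subsystems.

**Remark 2.** Part (iii) lets the abstraction certify infeasibility. If no run stays within $\eta$ of a safe set for $K$ steps, then no controller keeps $y$ in that set for $K$ steps with probability above $K\beta$.

### 3.2 A bisimilar abstraction for short horizons

**Theorem 2.** *If $1\le K\le\log^*(N\eta^2)-\log^*(2G^2)$, then $\Sigma$ is $(3\eta/(1-\rho),\,p)$-bisimilar over $K$ steps to a finite noise-free abstraction. For fixed $\eta$ and $m$, the bound on $K$ is $\log^*N-O(1)$.*

*Proof.* We assign to each $z\in X$ a type at each time $k\le K$. Write $X_k(s)$ for the closure of the set of states of type $s$ at time $k$. The type at time $K$ is $[H(z)]$. For $k<K$, it is the pair
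$$\Big([H(z)],\ \{s':z\in\mathrm{Pre}(X_{k+1}(s'))\}\Big).$$

Let $n_k$ be the number of types at time $k$. Then $n_K\le G$ and $n_k\le G2^{n_{k+1}}$, so $2Gn_k\le2^{2Gn_{k+1}}$. For $k\ge1$ this gives
$$n_k\le\mathrm{tw}\big(K-1+\log^*(2G^2)\big)<N\eta^2<1/p .$$

Take the time-stamped types as abstract states. The output of a type is its grid point, and its successors are the members of its second component. The initial state is the type of $x^0$ at time $0$. Put
$$\mathcal R_k=\{(x,s):d(x,X_k(s))<r\}.$$

Let $(x,s)\in\mathcal R_k$, and choose $z$ of type $s$ with $d(x,z)<r$. The outputs of $x$ and $s$ differ by at most $r+\eta$. Now let $k<K$. Given $s'\in\mathrm{Post}(s)$, take a witness $u$ for $z\in\mathrm{Pre}(X_{k+1}(s'))$. Lemma 1 gives (2) with $\varrho=p$.

Conversely, let $u$ be given. The sets $X_{k+1}(s')$ cover $X$, and there are fewer than $1/p$ of them. One of them is therefore reached from $(z,u)$ with probability greater than $p$. That $s'$ is a successor of $s$, and Lemma 1 again gives (2). $\square$

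## 4 Lower bounds for interconnections on expander graphs

In the networks below, a controller earns a score by choosing a message that correlates with the noise. Local tests then force it to reveal the message through the averaged output. A run fixed in advance fixes the message, and so forfeits the score.

### 4.1 Checked networks

Take a graph on $I$ of maximum degree at most $\Delta$, and a finite set $\mathcal C$ of *registers*. Take also a label map $\lambda:\mathcal C\to[0,1]$, sign maps $\chi_i:\mathcal C\to\{-1,0,1\}$, and tests $\tau_i(c,u_i)\in\{0,1\}$. The test $\tau_i$ reads only $u_i$ and the registers of $i$ and its neighbors. The value $0$ means that it is passed.

The associated *checked network* has states $x_i=(c_i,\xi_i,\varphi_i,\zeta_i)$, inputs $u_i\in\mathcal C$, uniform noises $w_i\in\{\pm1\}$, an arbitrary initial state, and dynamics
$$c_i^+=u_i,\qquad\xi_i^+=w_i,\qquad\varphi_i^+=\tau_i(c,u_i),\qquad\zeta_i^+=\tfrac12\big(1+\xi_i\chi_i(u_i)\big).$$

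Put $\theta=\rho/(\Delta+1)$. Two distinct local states are at distance $1$ if they differ in $(c_i,\xi_i)$, and at distance $\theta$ otherwise. Then (1) holds with $\kappa_{ij}=\theta$ for $j$ equal or adjacent to $i$, and $\kappa_{ij}=0$ otherwise. Let $h_i=\theta\,(\varphi_i,\zeta_i,\lambda(c_i))$, so that $m=3$, and write
$$Y=y/\theta=(F,Z,\Lambda).$$
Thus $F$ is the fraction of failed tests, $Z$ is the average score, and $\Lambda$ is the average label.

A *$D$-expander* is a graph of maximum degree at most $D$ in which every set $A$ of at most half the vertices has at least $|A|$ outgoing edges. There is a constant $D_0$ such that $D_0$-expanders exist on every number of vertices [21]. A *plurality* value is a most frequent one, with ties broken by a fixed rule.

**Lemma 2.** *Assign values to the vertices of a $D$-expander. If at most $t$ vertices have a neighbor with a different value, then at most $Dt$ vertices differ from the plurality value.*

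*Proof.* Every other value occupies a set $A$ of at most half the vertices. At least $|A|$ edges leave $A$, and each starts at one of the vertices in the hypothesis. Sum over these sets. $\square$

Fix disjoint groups $I_1,\dots,I_B\subseteq I$, each of size at least $N/(2B)$. For $a\in\{\pm1\}^B$, put
$$R_b=\sum_{i\in I_b}\xi_i(1),\qquad Z_a=\frac12+\frac1{2N}\sum_ba_bR_b,\qquad\mu=\sqrt{B/N}.$$

**Definition 5.** A checked network is *revealing*, with horizon $K_0\ge3$ and constants $\gamma,D>0$, if the following hold.

- **(R1)** Each $a\in\{\pm1\}^B$ has an *honest play*: a fixed input sequence $u(1),\dots,u(K_0-1)$ that gives $Z(2)=Z_a$ and $F(k)=0$ for $3\le k\le K_0$.
- **(R2)** Each trajectory has a *message* $a\in\{\pm1\}^B$, determined by $c(2)$, with $Z(2)\le Z_a+DF(3)$.
- **(R3)** Let $Y$ come from a trajectory with message $a$. Let $Y^*$ come from the honest play of $a^*$, under any noise. If the numbers $\|Y(k)-Y^*(k)\|$, $2\le k\le K_0$, have maximum at most $\gamma$ and mean at most $\gamma\mu$, then $a$ and $a^*$ differ in at most $2^{-10}B$ places.

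**Lemma 3.** *Put $c_0=\min\{2^{-10}\gamma,\,1/(32(D+1))\}$. For all $K\ge K_0$, a revealing network satisfies*
$$\vartheta_q(\Sigma,K)\ge\tfrac12c_0\theta\min\{\mu,K_0^{-1/q}\},\qquad\vartheta_{\rm path}(\Sigma,K)\ge\tfrac12c_0\theta\mu .$$

*Proof.* In a first experiment, the controller observes $\xi(1)$, chooses $a^*$ with $a_b^*R_b=|R_b|$, and plays it honestly. Denote the output by $y^*=\theta Y^*$. Khintchine's inequality [22] gives $\mathbb E|R_b|\ge\sqrt{|I_b|/2}$. Together with Cauchy–Schwarz, this yields
$$\mathbb E\big[Z^*(2)-\tfrac12\big]\ge\mu/4,\qquad\mathbb E\big[(Z^*(2)-\tfrac12)^2\big]\le\mu^2/4. \tag{4}$$

Suppose that some abstraction has precision $\varepsilon$, and put $\delta=2\varepsilon/\theta$. Completeness attaches a random run, with output $\hat y$, to the first experiment. Fix an outcome $(a^*,y^*,\hat y)$. In a second experiment, with fresh noise, apply the controller that soundness provides for this run.

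From now on $Y$, $R_b$, $Z_a$ and $Z_{a^*}$ refer to the second experiment, whose expectation is $\mathbb E'$. Let $a$ be its message, and let $\psi$ be the fraction of places where $a$ and $a^*$ differ. By (R2) and Cauchy–Schwarz,
$$Z(2)\le Z_{a^*}+DF(3)+\mu\sqrt{\psi W},\qquad W=\frac1N\sum_bR_b^2. \tag{5}$$
We have $\mathbb E'W\le1$. Since $a^*$ is fixed, the law of $Z_{a^*}$ is symmetric about $\frac12$.

*Moment closeness.* Put $t_k=(\|y^*(k)-\hat y(k)\|+\varepsilon)/\theta$, and let $\bar t$ be the mean of $t_2,\dots,t_{K_0}$. In the second experiment, $\|Y(k)-Y^*(k)\|_q\le t_k$. By (R3) and Markov's inequality,
$$\mathbb E'\psi\le\Psi:=2^{-10}+\sum_{k=2}^{K_0}(t_k/\gamma)^q+\frac{\bar t}{\gamma\mu}.$$
Taking expectations in (5) gives
$$Z^*(2)-t_2\le\tfrac12+Dt_3+\mu\sqrt\Psi .$$
This inequality involves only the first experiment, in which $\|t_k\|_q\le\delta$. Average it, using (4) and Jensen's inequality:
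$$\frac\mu4\le(D+1)\delta+\mu\Big(2^{-10}+K_0(\delta/\gamma)^q+\frac\delta{\gamma\mu}\Big)^{1/2}.$$
If $\delta\le c_0\min\{\mu,K_0^{-1/q}\}$, the right side is at most $(1+\sqrt3)\mu/32$, a contradiction.

*Pathwise closeness.* Suppose that $\delta\le c_0\mu$. By (4) and the Paley–Zygmund inequality, $Z^*(2)\ge\frac12+\mu/8$ with probability at least $1/16>1/20$. We may therefore fix an outcome where this holds and $y^*$ stays within $\varepsilon$ of $\hat y$.

With probability at least $19/20$, the output $Y$ stays within $\delta$ of $Y^*$. With probability at least $1/4$, we have $Z_{a^*}\le\frac12$ and $W\le4$. On the intersection of these events, (R3) and (5) give
$$\mu/8\le(D+1)\delta+\mu/16\le3\mu/32,$$
again a contradiction. $\square$

### 4.2 A lower bound on every expander

**Theorem 3.** *Let $\rho\in(0,1)$ and $1\le n\le N/2$. On every $D$-expander with $N$ vertices there is a checked network of gain $\rho$, with $O(n\ln(N/n))$ bits of state per subsystem, such that for all $K\ge n+2$ and all $q$,*
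$$\vartheta_q(\Sigma,K)\ge c\rho\min\Big\{\sqrt{\tfrac nN\ln\tfrac Nn},\ n^{-1/q}\Big\},\qquad\vartheta_{\rm path}(\Sigma,K)\ge c\rho\sqrt{\tfrac nN\ln\tfrac Nn}.$$
*The constant $c>0$ depends only on $D$.*

*Proof.* Put $\nu=\lceil\frac14\log_2(N/n)\rceil$, $M=2^\nu$ and $B=n\nu$. Since $N/n\ge2$, we have $\nu\le\sqrt{N/n}$ and $M\le2(N/n)^{1/4}$. Hence $B\le N$ and $M\mu\le2$. Partition $I$ into $B$ groups of nearly equal size.

Let $\mathcal C=\{\pm1\}^B$. Read a register as a word of $n$ letters from $\{0,\dots,M-1\}$, each made of $\nu$ bits. Its label is its first letter divided by $M$. For $i\in I_b$, let $\chi_i$ return the $b$-th bit. Node $i$ passes its test if all its neighbors hold $c_i$ and $u_i$ is the cyclic left shift of $c_i$ by one letter.

We verify Definition 5 with $K_0=n+2$ and $\gamma=2^{-12}/(D+1)$. The honest play of $a$ loads $a$ everywhere and then shifts it, which gives (R1). The message of a trajectory is its plurality register at time $2$. Lemma 2 gives (R2).

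For (R3), write $t_k=\|Y(k)-Y^*(k)\|$, so that $F(k)\le t_k\le\gamma$ for $3\le k\le K_0$. Let $2\le k\le n$. Since $(2D+1)\gamma<1$, Lemma 2 provides a node that holds the plurality register at times $k$ and $k+1$ and passes the test between them. So the plurality register is shifted at each of these steps.

At time $j+1$, the first letter of the plurality register is thus the $j$-th letter of $a$. If this differs from the $j$-th letter of $a^*$, comparing the average labels gives $t_{j+1}+Dt_{j+2}\ge1/M$. The number of such $j$ is at most
$$M(D+1)\sum_{k=2}^{n+2}t_k\le M(D+1)(n+1)\gamma\mu\le2^{-10}n .$$
This proves (R3). Lemma 3 completes the proof. $\square$

### 4.3 A lower bound with a fixed library of subsystems

In Theorem 3 every subsystem stores the whole message. We now spread the message over the network with a code that can be checked and manipulated locally. The code is constructed in the Appendix.

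**Lemma 4.** *There are a constant $D\ge\max\{D_0,3\}$ and a finite field $\mathbb F$ with the following property. For infinitely many $n$, there is a group $\Gamma$ of order $n$ with a symmetric generating set $Q$ of size $D$ whose Cayley graph, with edges $\{g,gs\}$, is a $D$-expander. There is also a linear code $C\subseteq\mathbb F^{\Gamma\times Q}$ such that, writing $z_g=z(g,\cdot)$:*

*(C1) $\dim C\ge nD/2$, and $C$ is defined by two linear checks at each $g$, which read only $z_g$ and the blocks $z_{gs}$, $s\in Q$;*

*(C2) a word with $E\le nD/64$ nonzero coordinates violates at least $E/(2D)$ checks;*

*(C3) there are $e^1,\dots,e^D\in C$ such that the operations*
$$\omega_{t,\alpha}(z)_g=z_{t^{-1}g}+\sum_{l=1}^D\alpha_le^l_g,\qquad t\in Q\cup\{1\},\quad\alpha\in\mathbb F^D,$$
*preserve $C$ and Hamming distance, and every codeword is sent to $0$ by some sequence of $2n$ operations.*

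**Theorem 4.** *For every $\rho\in(0,1)$ there are a finite library of finite-state subsystems, a degree bound, and a constant $c>0$ with the following property. Among the checked networks of gain $\rho$ built from this library within the degree bound:*

*(i) for every $q$ and infinitely many $N$, one has $\vartheta_q(\Sigma,\infty)\ge cN^{-1/(q+2)}$;*

*(ii) for infinitely many $N$, one has $\vartheta_{\rm path}(\Sigma,2N+4)\ge c$.*

*Proof. The network.* Take $\Gamma$ and $C$ from Lemma 4, and a $D$-expander $V$ with $L$ vertices. The nodes are the pairs $(g,v)\in\Gamma\times V$, so $N=nL$. We call $\{g\}\times V$ a fiber and $\Gamma\times\{v\}$ a layer.

A register is a pair $(z,o)$, where $z\in\mathbb F^Q$ and the instruction $o$ is either a pair $(t,\alpha)$ or the symbol $\mathsf{stop}$. The label depends only on $o$, and different instructions have different labels.

Node $(g,v)$ passes its test if its neighbors in the fiber hold the same register and the following *layer tests* hold in layer $v$:

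- (a) $o_{gs}=o_g$ for all $s\in Q$;
- (b) both checks at $g$ are satisfied;
- (c) if $o_g=(t,\alpha)$, the first component of the input is $\omega_{t,\alpha}(z)_g$, and if $o_g=\mathsf{stop}$, then $z_g=0$.

A node is adjacent to its fiber neighbors and to $(gs,v)$ and $(sg,v)$ for $s\in Q$. The degree is at most $3D$.

Choose $\dim C$ coordinates on which codewords take arbitrary values. By (C1), they meet $B\ge n/2$ of the blocks $\{g\}\times Q$. In each such block pick one of them, $(g,s_g)$. The groups are the corresponding fibers. On such a fiber, the sign of $(z,o)$ is $-1$ if $z(s_g)=0$ and $+1$ otherwise. On the other fibers the sign is $0$.

After identifying $Q$ with $\{1,\dots,D\}$, a subsystem is specified by a bounded amount of data, including $s_g$ and the blocks $e^l_g$. The library is therefore finite and independent of $n$ and $L$.

*Properties (R1) and (R2).* Let $K_0=2n+4$. The honest play of $a$ loads a codeword with signs $a$ into every layer. Using (C3), it brings this codeword to $0$ at time $2n+2$, and from then on holds $(0,\mathsf{stop})$. This gives (R1). The message of a trajectory consists of the signs of the plurality registers of the groups at time $2$. Lemma 2, applied in each fiber, gives (R2).

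*Property (R3).* We take $\gamma$ small in terms of $D$ and the labels only. Assume the hypothesis of (R3), and let $2\le k\le2n+2$. Let $(\bar z_g(k),\bar o_g(k))$ be the plurality register of fiber $g$. At each of the times $k$ and $k+1$, at most $D\gamma N$ nodes differ from the plurality of their fiber.

Call $g$ *faulty* at time $k$ if the layer tests at $g$ fail for the plurality registers, with the plurality at time $k+1$ as input. Then every node of that fiber fails its test, reads a non-plurality register in its layer, or has a non-plurality input. Each register is read by at most $2D+1$ nodes of its layer. So the fraction of faulty $g$ is at most
$$\gamma_1=\gamma+(2D+2)D\gamma .$$

By test (a) and Lemma 2, all but $D\gamma_1n$ of the $\bar o_g(k)$ equal one instruction. Its label is within $\gamma+D\gamma+D\gamma_1$ of the label of the honest instruction at time $k$. For small $\gamma$ the two instructions coincide. Put $\gamma_2=(D+1)\gamma_1$. Then all but $\gamma_2n$ elements $g$ are not faulty and hold the honest instruction.

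Let $E_k$ be the Hamming distance from $\bar z(k)$ to the honest codeword $z^*(k)$. We show by backward induction that $E_k\le D\gamma_2n$. For $k=2n+2$ this follows from the test for $\mathsf{stop}$. For smaller $k$, the honest operation is an isometry, so test (c) gives
$$E_k\le E_{k+1}+D\gamma_2n\le2D\gamma_2n\le nD/64 .$$
The word $\bar z(k)-z^*(k)$ violates the same checks as $\bar z(k)$, hence at most $2\gamma_1n$ checks. By (C2), $E_k\le4D\gamma_1n\le D\gamma_2n$, which completes the induction.

For small $\gamma$ we obtain $E_2\le2^{-11}n\le2^{-10}B$. This proves (R3).

*Conclusion.* We have $\mu\ge(2L)^{-1/2}$. With $L=1$, Lemma 3 gives (ii). With $L=\lceil n^{2/q}\rceil$, it gives a lower bound of order $n^{-1/q}\ge N^{-1/(q+2)}$, which is (i). $\square$

### 4.4 A lower bound for bisimulation

In a bisimulation the message need not be spelled out. It is enough that different messages offer different choices.

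**Theorem 5.** *Let $\rho\in(0,1)$ and $\varepsilon<\rho/(16(D+1)(2D+1))$. On every $D$-expander with $N\ge6$ vertices there is a checked network of gain $\rho$, with $O(N)$ bits of state per subsystem, that is not $(\varepsilon,\frac12)$-bisimilar over $\log^*N+4$ steps to any noise-free abstraction.*

*Proof.* Let $V_0$ consist of eight *leaves*, with labels $\frac18,\frac28,\dots,1$. Split $V_j$ into pairs, and let $V_{j+1}$ be the family of subsets of $V_j$ that contain exactly one element of each pair. These sets have label $0$.

We have $|V_{j+1}|=2^{|V_j|/2}$, so $|V_j|\ge2\,\mathrm{tw}(j)+6$ by induction. The first $J$ with $|V_J|\ge2^N$ therefore satisfies $J\le\log^*N+1$. Keep $2^N$ elements of $V_J$, and index them by the vectors $a\in\{\pm1\}^N$.

The registers are the elements of $V_0,\dots,V_J$. Let $\chi_i$ equal $a_i$ on the register indexed by $a$, and $0$ on the lower levels. Node $i$ passes its test if its neighbors hold $c_i$ and either $u_i\in c_i$, or $c_i$ is a leaf and $u_i=c_i$.

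Suppose that forward and backward families exist. Put $\delta=2\varepsilon/\theta$, so that $(2D+1)\delta<\frac18$. Say that $\tilde x$ *follows* $x$ at time $k$ if some abstract state is forward related to $x$ and backward related to $\tilde x$ at that time. Their values of $Y$ then differ by at most $\delta$. Before the horizon, every input at $x$ can be answered by an input at $\tilde x$ so that, for some noise values, the successor of $\tilde x$ follows the successor of $x$.

*Claim.* If $\tilde x$ follows $x$ at time $J+2-j$ and all registers of $x$ equal $A\in V_j$, then all but $D\delta N$ registers of $\tilde x$ equal $A$.

We use induction on $j$. Some input at $x$ passes every test, so its answer fails at most $\delta N$ tests. By Lemma 2, all but $D\delta N$ registers of $\tilde x$ equal one register $\tilde A$. The labels of $A$ and $\tilde A$ differ by at most $(D+1)\delta<\frac18$, so they are equal. This settles $j=0$.

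For $j\ge1$, it shows that $\tilde A$ is not a leaf. Given $A'\in A$, apply the input $A'$ at every node of $x$. By induction, all but $D\delta N$ nodes of $\tilde x$ answer with $A'$. Some node therefore moves from $\tilde A$ to $A'$ and passes its test, so $A'\in\tilde A$. Thus $A\subseteq\tilde A$. The two sets then belong to the same level and have the same size, which proves the claim.

Now apply any input at $x^0$. The forward family gives one abstract successor that is related to $x(1)$ for at least half of the values of $\xi(1)$. The backward family relates this successor to some state $\tilde x$, with noise component $\tilde\xi$.

For each of these values $\xi$, load at every node the register indexed by $\xi$. This gives $Z(2)=1$, so the answer from $\tilde x$ has average score at least $1-\delta$. By the claim, the answer loads the same register at all but $D\delta N$ nodes. Hence $\xi$ and $\tilde\xi$ agree in at least $3N/4$ places. The fraction of vectors $\xi$ with this property is at most $e^{-N/8}<\frac12$, a contradiction. $\square$

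### 4.5 The optimal precision of noise-free abstractions

**Corollary 1.** *Fix $\rho\in(0,1)$, $m\ge3$ and $1\le q<\infty$, and take suprema over all networks with $N$ subsystems, $m$ outputs and gain $\rho$. For all large $N$ and $3\le K\le\infty$,*
$$\sup_\Sigma\vartheta_q(\Sigma,K)\asymp\min\Big\{\sqrt{\frac{K\ln N}N},\ \Big(\frac{\ln N}N\Big)^{1/(q+2)}\Big\},$$
$$\sup_\Sigma\vartheta_{\rm path}(\Sigma,K)\asymp\begin{cases}\sqrt{(K/N)\ln(N/K)},&K\le N/2,\\ 1,&K>N/2.\end{cases}$$
*The implied constants depend only on $\rho$, $m$ and $q$. The upper bounds are attained by finite abstractions.*

*Proof.* A one-state abstraction has precision $1$, so we may assume $\eta\le1$ in the choices below.

For the moment upper bound, take $\eta=2\sqrt{qmT\ln N/N}$. Then (3) holds and $\beta^{1/q}\le N^{-4}$. For finite $K$, the choice $T=K$ in Theorem 1(i) and (iii) gives the first term of the minimum. For every $K$, the choice $T=\lceil(N/\ln N)^{q/(q+2)}\rceil$ in (ii) and (iii) gives the second.

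For the pathwise upper bound with $K\le N/2$, take $T=K$ and $\eta=3\sqrt{(mK/N)\ln(N/K)}$. Then (3) holds and $K\beta\le K2^{-9K}<1/20$. Apply (i) and (iii).

For the lower bounds, apply Theorem 3 on a $D_0$-expander and pad the output with zeros. In the moment case take $n=\min\{K-2,\lfloor(N/\ln N)^{q/(q+2)}\rfloor\}$, for which $\ln(N/n)\ge\frac2{q+2}\ln N$. In the pathwise case take $n=\min\{K-2,\lfloor N/2\rfloor\}$. $\square$

## 5 Case study: Temperature Control for a Circular Building

Consider the circular building of [1],
$$x_i(k+1)=(1-2\alpha-\alpha_e)x_i(k)+\alpha\big(x_{i-1}(k)+x_{i+1}(k)\big)+\alpha_hu_i(k)+\alpha_et_e+gw_i(k),$$
with $\alpha,\alpha_e>0$, $2\alpha+\alpha_e\le1$, on/off heaters and bounded noise. The temperatures remain in an interval of some length $R$ that does not depend on $N$. With $d_i(x_i,z_i)=|x_i-z_i|/R$, condition (1) holds with $\rho=1-\alpha_e$.

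As outputs, take the average temperature and the average distance to a comfort band, both rescaled by $R$. The set $U$ may impose shared constraints, such as a limit on the number of active heaters.

Theorem 1 gives a finite deterministic model that is sound and complete for all time, with first-moment precision $O((\ln N/N)^{1/3})$. At a fixed precision and for large $N$, its number of states is bounded independently of $N$. A product grid with $n_x$ cells per room has $n_x^N$ states, but it also describes each room individually, which our model does not.

The same conclusion holds for any other floor plan with symmetric conductances and nonnegative diagonal coefficients. The lower bounds of Section 4 use expanders, and we do not claim that the rate is optimal for this particular building.

## 6 Conclusion

For contracting networks with bounded states, independent noises and averaged outputs, the cost of removing the noise depends on the guarantee. In the worst case, a two-way $q$-th moment guarantee holds for all time with precision of order $(\ln N/N)^{1/(q+2)}$. At a small fixed precision, a two-way pathwise guarantee lasts for order $N$ steps, and probabilistic bisimulation lasts for $\log^*N+O(1)$ steps. A general theory of complete deterministic abstractions over long horizons therefore cannot replace moment bounds by pathwise ones.

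Our abstractions are defined by a recursion on the full state space, and the refined controllers are centralized. We give no efficient algorithm for computing them. We also leave open whether Theorem 5 holds with a fixed library of subsystems.

## Appendix

### A.1 Proof of Lemma 4

*The groups.* Fix a prime $p_0\equiv1\pmod4$ with $p_0\ge\max\{1024,D_0\}$, and put $D=p_0+1$. Fix a prime $p_1>D$, and let $\mathbb F=\mathbb F_{p_1}$. By Dirichlet's theorem there are infinitely many primes $p_2$ with $p_2\equiv1\pmod{4p_0}$ and $p_2\equiv2\pmod{p_1}$. By quadratic reciprocity, $p_0$ is a square modulo $p_2$.

For large $p_2$, the group $\Gamma=\mathrm{PSL}_2(\mathbb F_{p_2})$ has a symmetric generating set $Q$ of size $D$ for which all nontrivial adjacency eigenvalues have modulus at most $2\sqrt{p_0}\le D/16$ [23]. Its order $n=p_2(p_2^2-1)/2$ is not divisible by $p_1$.

We use two standard consequences of the eigenvalue bound [24]. The edge expansion is at least $(D-D/16)/2\ge1$, so the Cayley graph is a $D$-expander. Also, for $A,A'\subseteq\Gamma$,
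$$\#\{(g,s):g\in A,\ gs\in A'\}\le\frac{D|A||A'|}n+\frac D{16}\sqrt{|A||A'|}. \tag{6}$$

*(C1).* Let $C_0\subseteq\mathbb F^Q$ be a Reed–Solomon code of codimension $\lfloor D/4\rfloor$. Its minimum distance exceeds $D/4$. The left check at $g$ requires $(z(g,s))_s\in C_0$. The right check at $g$ requires $(z(gs^{-1},s))_s\in C_0$. Let $C$ be the set of words that satisfy all checks. The checks impose at most $nD/2$ linear equations, so $\dim C\ge nD/2$.

*(C2).* Let $z$ have $E\le nD/64$ nonzero coordinates. The coordinate $(g,s)$ is read by the left check at $g$ and the right check at $gs$. Let $A$ and $A'$ index the satisfied left and right checks that read a nonzero coordinate. Each of them reads more than $D/4$ nonzero coordinates, so $|A|,|A'|\le4E/D$.

By (6), the number of nonzero coordinates whose two checks are both satisfied is at most
$$\frac{16E^2}{Dn}+\frac E4\le\frac E2 .$$
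Every other nonzero coordinate is read by a violated check. Each check reads $D$ coordinates, so at least $E/(2D)$ checks are violated.

*(C3).* The left translations $(tz)_g=z_{t^{-1}g}$ permute the checks. Hence $C$ is a submodule of $\mathbb F^{\Gamma\times Q}\cong\mathbb F[\Gamma]^D$. Since $p_1\nmid n$, Maschke's theorem makes $C$ a direct summand. It is therefore generated as a module by $D$ elements $e^1,\dots,e^D$. Each operation permutes the coordinates by a translation and adds a codeword, so it preserves $C$ and Hamming distance.

The sequence of operations $(t_1,\alpha^1),\dots,(t_{2n},\alpha^{2n})$ sends $z$ to
$$t_{2n}\cdots t_1z+\sum_{j=1}^{2n}\sum_{l=1}^D\alpha^j_l\,g_je^l,\qquad g_j=t_{2n}\cdots t_{j+1}.$$
The elements $g_{2n}=1,g_{2n-1},\dots,g_1$ form a walk of $2n-1$ steps in the Cayley graph, with pauses allowed. Choose the $t_j$ so that this walk traverses a spanning tree. The vectors $g_je^l$ then span $C$. For $z\in C$, the coefficients $\alpha^j_l$ can thus be chosen to make the result zero. $\square$
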